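\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,microtype,amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\polylog}{polylog}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\Repair}{\textnormal{\textsc{Repair}}}
\newcommand{\Weigh}{\textnormal{\textsc{Weigh}}}
\newcommand{\Absorb}{\textnormal{\textsc{Absorb}}}

\begin{document}
\title{\textbf{Task Completion with Polylogarithmic Communication\\ and Crash-Resilient Parallel Computation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the \emph{Task Completion} (Do-All) problem in a synchronous network of $n$ nodes, of which an adaptive adversary may crash $\alpha n$, for any constant $\alpha<1$. Fischer and Gelles complete $n$ unit-time tasks in $O(\log n)$ rounds by letting every node hear from all the others. We give an explicit deterministic algorithm that takes $\polylog n$ rounds, and in which every node sends and receives only $\polylog n$ bits \emph{in total}, over a fixed graph of polylogarithmic degree.

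The main idea is to let tasks be completed \emph{fractionally}. The record of progress is a codeword of an expander code over the reals, which no node ever sees in full. A report that arrives only in part is added to this codeword with a weight between $0$ and $1$, so approximate agreement can take the place of consensus.

As an application, we simulate any deterministic $T$-round algorithm for $n$ machines with $s\ge1$ words of state and bandwidth each, treating its local computation as a black box. The simulation takes $T\polylog n$ rounds and uses $s\polylog n$ bits of memory and bandwidth per node. Inputs and outputs are held in a fixed erasure code, and no reliable data storage is used. Nodes may crash and restart indefinitely, keeping only their program and the round number, provided that $(1-\alpha)n$ of them stay up in every window of four rounds.
\end{abstract}

\section{Introduction}

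A network that loses some of its nodes must find out which part of its work was lost with them, and hand that part to others. If every node can hear from every other node, then each can keep its own list of unfinished work. In a large system, however, a node talks to few others, and it may have no room for a list with $n$ entries. The record of what has been done must then be spread over the network, where it is exposed to the same crashes as the work itself.

Replication does not protect such a record. An adaptive adversary that may crash $\alpha n$ nodes can destroy an item that has $\polylog n$ copies, and can repeat this $n/\polylog n$ times. An erasure code that spans the whole network does protect it, but its codewords are longer than anything a single node can receive. Encoding, decoding and updating then become distributed computations, during which more nodes crash. Nor can the survivors cheaply agree on which updates took effect, since deterministic consensus with $\alpha n$ crashes takes $\Omega(n)$ rounds~\cite{FL82}. We ask whether fast crash-resilient computation needs nodes whose bandwidth is comparable to the size of the network, and show that it does not.

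\paragraph{Communication in Task Completion and Prior Work.}
In the task completion problem of Dwork, Halpern and Waarts~\cite{DHW92}, there are $M$ independent and idempotent tasks, and each must be performed by at least one node. With $M=n$ unit-time tasks and $\alpha n$ crashes, $\Omega(\log n/\log\log n)$ rounds are necessary~\cite{GRS04}. Fischer and Gelles~\cite{FG26} achieve $O(\log n)$ rounds in the congested clique. In each iteration of their algorithm, a node receives a bit from every other node and updates a list of $\Theta(n)$ bits. Chlebus, G\k{a}sieniec, Kowalski and Schwarzmann~\cite{CGKS17} send only $O(n\log^2 n)$ messages over a sparse overlay, but a message carries the entire local state of its sender. To our knowledge, no previous algorithm withstands a linear number of adaptive crashes with polylogarithmic time and polylogarithmically many bits per node.

\begin{theorem}\label{thm:tasks}
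Fix $\alpha<1$, and suppose that a task takes $R$ rounds. There is an explicit deterministic algorithm for a synchronous $n$-node network that completes $M$ tasks in $R\lceil M/n\rceil\polylog n$ rounds, despite $\alpha n$ adaptive permanent crashes. Apart from any communication inside the tasks, it uses only the edges of a fixed graph of degree $\polylog n$, and every node sends and receives $\polylog n$ bits in total.
\end{theorem}

Thus $n\polylog n$ bits suffice overall, where~\cite{FG26} use $\Theta(n^2\log n)$ for $M=n$.

A main motivation for task completion is to make \emph{arbitrary} algorithms resilient. This was done for the congested clique by Censor-Hillel and Soto~\cite{CS25}, by Censor-Hillel, Fischer, Gelles and Soto~\cite{CFGS25}, and in~\cite{FG26}. To survive $\alpha n$ crashes, all three have a single node write a codeword of length~$n$. Our algorithm also handles tasks that read and write data, and this gives a simulation at every bandwidth.

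\begin{theorem}\label{thm:simulation}
Fix $\alpha<1$. For every $n$ there is an explicit $n$-node graph of degree $\polylog n$ with the following property. Let $\mathcal A$ be a deterministic $T$-round algorithm for $n$ machines, each of which keeps $s\ge1$ words of state, sends and receives at most $s$ words per round, and performs arbitrary local computation within a round. Then $\mathcal A$ can be simulated deterministically on this graph in $T\polylog n$ synchronous rounds, where every node keeps and communicates $s\polylog n$ bits per round. The input and the output are stored in an erasure code that does not depend on~$\mathcal A$.

The simulation tolerates any number of adaptive crashes and restarts, provided that in every four consecutive rounds at least $(1-\alpha)n$ nodes stay up. A restarted node needs to know only its program and the round number.
\end{theorem}

The theorem covers massively parallel computation (MPC)~\cite{KSV10} with any local memory. With $s=O(1)$, it covers an EREW PRAM with $n$ processors and $n$ cells, where the memory is as unreliable as the processors. The fault model includes $\alpha n$ permanent crashes, and also allows a fresh constant fraction of the nodes to be wiped in every round. The exponents in our bounds are large and we have not optimized them. In the congested clique itself, the algorithms of~\cite{FG26} remain faster.

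\subsection{Our Techniques}

\paragraph{A code that can be halved.}
We use an expander code~\cite{Tan81,SS96} on a Cayley graph of $\bits^h$, and place the message in its Fourier coefficients. One butterfly step turns the codeword of a block of the message into a codeword for either half of the block. The new codeword has half the length and again belongs to an expander code, so its erasures can be repaired locally. A large team of nodes can therefore pass half of its data to a team of half its size, and so on down to a single item. The same steps in reverse carry a result back up. The message is never decoded on the way.

\paragraph{Fractional completion.}
On the way up, a team receives a report from a smaller team. If almost all symbols arrive, it should add the report to its own codeword. If few arrive, it should ignore the report. The adversary can choose a case in between. If some nodes then add the report and others do not, what they hold is no longer near a codeword. Making all of them decide alike is a consensus problem.

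Our code is over the reals, so any multiple of a codeword is a codeword. The team adds $\omega$ times the report, for a weight $\omega\in[0,1]$ on which it agrees only \emph{approximately}. The weight is $1$ if the report is nearly whole, and $0$ if it is beyond repair. Approximate agreement is fast, and our version keeps the outputs close together however many members of the team crash. A team that is overwhelmed may fall silent, but it never reports anything inconsistent. As a result, task $i$ has a \emph{credit} $\theta_i\in[0,1]$, and the network stores $\theta_i z_i$, where $z_i$ is the output of the task.

\paragraph{Assigning teams to the remaining debt.}
Lay intervals of lengths $1-\theta_i$ side by side, and give each team a fixed window of the resulting segment. The stored codeword also contains the total credit of every block. A team can use it to find the block that contains its window, halving its codeword at each step. Few windows contain a boundary between blocks, and few teams are overwhelmed. Hence one pass down and up halves an upper bound on the total debt $\sum_i(1-\theta_i)$. Once the debt is small enough, rounding gives the exact encoding of the outputs.

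\paragraph{Ideas taken from earlier work.}
From~\cite{FG26} we take the use of fixed expanding sets of nodes, the success bit that follows an attempt, and a geometrically decreasing bound on the remaining work in place of agreement on it. Allocating processors by descending a tree of counts is due to Kanellakis and Shvartsman~\cite{KS92}, who keep the tree in reliable memory. Committees go back to Bracha~\cite{Bra87}. Approximate agreement was introduced in~\cite{DLPSW86}, and our averaging rule is the amortized midpoint rule of Charron-Bost, F\"ugger and Nowak~\cite{CFN16}. Expander codes with an abelian symmetry are also well known; see~\cite{JMOPT22}.

\subsection{Application: Robust Simulation of Parallel Algorithms}

Our tasks have the form $z_i=f_i(x_i,x_{i\oplus e})$, where $x$ is the stored data, $e$ is a common shift, and the functions $f_i$ are arbitrary. One instance thus performs one step of a hypercube algorithm. Batcher's sorting network~\cite{Bat68} delivers the messages of one round in $O(\log^2 n)$ such steps. Since each instance ends with an exact codeword, errors do not accumulate, and the simulation can run for any length of time.

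\subsection{Other Related Work}

Fault-tolerant circuits also compute on encoded data. Spielman~\cite{Spi96} obtained polylogarithmic overhead against random errors. Anshu, Breuckmann, Golowich, Nguyen and Vazirani~\cite{ABGNV26} tolerate a $2^{-O(\log^{2/3}N)}$ fraction of adversarial errors in each step of a circuit of width $N$, with overhead $2^{O(\log^{2/3}N)}$. Both reduce general computation to the hypercube, as we do. A recent quantum scheme~\cite{Q26} tolerates a constant fraction of errors, with a depth overhead that may be linear in the width.

These schemes handle errors as well as crashes, but they need the computation to be given as a circuit of small gates. They do not apply to abstract tasks or to black-box local computation, and indeed no deterministic black-box scheme with our costs can tolerate errors. In a fault-free run, some $f_i$ is called by only $\polylog n$ nodes. If $f_i$ is replaced by another function and these nodes pretend that it was not, nobody else can tell.

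Robust PRAM simulations based on Write-All~\cite{KS92} assume reliable shared memory. Chlebus, G\k{a}sieniec and Pelc~\cite{CGP03} allow faulty memory, with faults fixed before the computation starts. The storage system of Eikel, Scheideler and Setzer~\cite{ESS14} serves reads and writes with polylogarithmic work per server despite $\Theta(n^{1/\log\log n})$ adaptive crashes, which stay fixed while a batch of requests is served. Augustine et al.~\cite{AMMPRU13} maintain data under almost linear churn chosen by an oblivious adversary. Hajiaghayi, Kowalski and Olkowski~\cite{HKO22} solve a relaxed counting problem under adaptive crashes with polylogarithmically many amortized bits per node.

\subsection{Paper Outline}

Section~\ref{sec:prelim} gives the model. Section~\ref{sec:code} constructs the code, and Section~\ref{sec:circuits} shows how crash-prone nodes operate on its codewords. Section~\ref{sec:algorithm} presents the task-completion algorithm and proves Theorem~\ref{thm:tasks}. Section~\ref{sec:simulation} proves Theorem~\ref{thm:simulation}.

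\section{Preliminaries}\label{sec:prelim}

Throughout, $n\ge2$, logarithms are binary, and
\[
h=\lceil\log n\rceil,\qquad m=2^h,\qquad \beta=2^{-10}.
\]
We write $\polylog n$ for $O(\log^c n)$, where $c$ is an absolute constant and the hidden factor depends only on~$\alpha$. A word of memory has $O(\log n)$ bits. The \emph{density} of a subset is its size divided by the size of the ground set. \emph{Explicit} means constructible in time polynomial in $n$.

\subsection{Network, Crashes, and Restarts}

The nodes $0,\dots,n-1$ operate in synchronous rounds. In a round, a node sends messages to its neighbors, receives their messages, and computes. If it \emph{crashes} during a round, an arbitrary subset of its messages of that round is delivered, and its memory is lost. It may \emph{restart} at the beginning of a later round, knowing only its own program and the round number. A node is \emph{up} in a round if it operates from the beginning of the round to its end.

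The adversary knows the algorithm, the input and the entire execution. Its only restriction is that, for every four consecutive rounds, at least $(1-\alpha)n$ nodes are up in all four. We call such an adversary \emph{$\alpha$-bounded}. All nodes count as up before the first round. An adversary that crashes at most $\alpha n$ nodes permanently, as in~\cite{FG26}, is $\alpha$-bounded.

\subsection{Task Completion with Data}

In an instance of \emph{task completion with data}, the labels are the strings $i\in\bits^h$, and each label has a record $x_i\in\bits^b$. All nodes know a shift $e\in\bits^h$. Task $i$ is to compute
\[
z_i=f_i(x_i,x_{i\oplus e})\in\bits^b ,
\]
where $f_i$ is a function that any node may call as a black box. A call is part of the local computation of a round, and may have idempotent side effects. As in~\cite{CFGS25,FG26}, the input $x$ is given in encoded form, since otherwise one early crash could destroy a record. The output $z$ must be left in the same form (Definition~\ref{def:stored}).

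The abstract tasks of Theorem~\ref{thm:tasks} are those of~\cite{FG26}. They have no data, they may be performed concurrently and repeatedly, and a node that works on a task for $R$ rounds without crashing completes it.

\subsection{Expanders}

A regular multigraph is a \emph{$\lambda$-expander} if its normalized adjacency matrix has norm at most $\lambda$ on vectors of sum zero. For a set $S$ of vertices, let $p_S(v)$ be the fraction of the edges at $v$ that lead into~$S$.

\begin{claim}\label{clm:mixing}
In a $\lambda$-expander, if $S$ has density $\mu$, then the set of vertices $v$ with $|p_S(v)-\mu|\ge\delta$ has density at most $(\lambda/\delta)^2\mu$.
\end{claim}
\begin{proof}
Applying the adjacency matrix to $\mathbf 1_S-\mu$ shows that the average of $(p_S(v)-\mu)^2$ is at most $\lambda^2\mu(1-\mu)$. Now use Markov's inequality.
\end{proof}

We use two standard explicit constructions. First, for every $n$ and $\lambda\le1/2$ there is a $\lambda$-expander on $n$ vertices with degree $\lambda^{-O(1)}$, namely a power of a constant-degree expander~\cite{HLW06,Gol20}. Second, there are strings $\xi_1,\dots,\xi_D\in\bits^h$, with $D=O(h)$, such that $\bigl|\frac1D\sum_a(-1)^{\langle i,\xi_a\rangle}\bigr|\le2^{-12}$ for every nonzero $i\in\bits^h$~\cite{NN93}. By repeating the list we may assume that $4$ divides $D$.

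For $0\le j\le h$ and $v\in\bits^j$, let $v\oplus\xi_a$ denote the sum of $v$ and the last $j$ bits of~$\xi_a$. The graph $\Gamma_j$ on $\bits^j$ joins $v$ to $v\oplus\xi_a$ for $a=1,\dots,D$. Neighbors are always counted with multiplicity, by the index $a$. The nontrivial eigenvalues of $\Gamma_j$ are among the averages above, so Claim~\ref{clm:mixing} gives the following.

\begin{claim}\label{clm:gamma}
In $\Gamma_j$, if $S$ has density $\mu$, then the set of vertices $v$ with $|p_S(v)-\mu|\ge2^{-7}$ has density at most $\beta\mu$.
\end{claim}

\section{Splittable Expander Codes}\label{sec:code}

Our local code is
\[
L=\Bigl\{y\in\R^D:\ \sum_{a=1}^D a^t y_a=0\ \text{ for } 0\le t<D/4\Bigr\}.
\]
Any $D/4$ columns of this system form an invertible Vandermonde matrix. Hence a vector of $L$ is a linear function of any $3D/4$ of its coordinates.

For $u\in\bits^d$, the \emph{block} $u$ is the set of labels with prefix $u$. Let $\chi_u\in\{\pm1\}^D$ have $a$-th coordinate $(-1)^{\langle u,\xi_a'\rangle}$, where $\xi_a'$ consists of the first $d$ bits of $\xi_a$. For each label $i$, fix a nonzero integer vector $g_i$ with
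\begin{equation}\label{eq:g}
g_i\in L\qquad\text{and}\qquad \chi_i\cdot g_i\in L,
\end{equation}
where the product is coordinatewise. These are $D/2$ homogeneous equations in $D$ unknowns, with integer coefficients of size at most $D^D$. By Cramer's rule there is such a vector with entries of $O(D^2\log D)$ bits, and a canonical one can be computed from $i$ in time polynomial in $D$.

\begin{definition}[The code]\label{def:code}
Let $x\in\R^m$, $u\in\bits^d$ and $j=h-d$. The codeword $\Enc_u(x)$ has $2^j$ symbols, namely
\[
\Enc_u(x)[v]=\sum_{i\in\bits^j}(-1)^{\langle i,v\rangle}\,x_{ui}\,g_{ui}\ \in\R^D,\qquad v\in\bits^j .
\]
Records of $b$ bits are encoded by applying this map to each of the $b$ coordinates. When $u$ is the empty string, we write $\Enc(x)$.
\end{definition}

\begin{lemma}\label{lem:code}
Let $y=\Enc_u(x)$ with $|u|=d=h-j$. In the first two items, $j\ge1$ and $c,c'\in\bits$.
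\begin{enumerate}
\item \emph{(Split.)} $\Enc_{uc}(x)[v]=\frac12\bigl(y[0v]+(-1)^c\,y[1v]\bigr)$.
\item \emph{(Lift.)} If $x$ vanishes outside the block $uc$, then $y[c'v]=(-1)^{cc'}\Enc_{uc}(x)[v]$.
\item \emph{(Read.)} If $x$ vanishes on the block $u$ except at $u0^j$, then every symbol of $y$ equals $x_{u0^j}\,g_{u0^j}$.
\item \emph{(Repair.)} Define $y^*[w]\in\R^D$ by $y^*[w]_a=y[w\oplus\xi_a]_a$. Given $u$, the symbol $y^*[w]$ is a linear function of the symbols of $y$ at any $3D/4$ neighbors of $w$ in $\Gamma_j$. Likewise, $y[v]$ is a linear function of the symbols of $y^*$ at any $3D/4$ neighbors of $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Separating the sum in Definition~\ref{def:code} by the first bit of $i$ gives
\[
y[c'v]=\Enc_{u0}(x)[v]+(-1)^{c'}\Enc_{u1}(x)[v],
\]
which proves (1) and (2). Item (3) is immediate. For (4), we have $y[v]\in L$ by~\eqref{eq:g}, and also
\[
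\chi_u\cdot y^*[w]=\sum_{i\in\bits^j}(-1)^{\langle i,w\rangle}\,x_{ui}\,(\chi_{ui}\cdot g_{ui})\in L .
\]
The $a$-th neighbor of $w$ supplies coordinate $a$ of $y^*[w]$. The $a$-th neighbor of $v$ supplies $y[v]_a=y^*[v\oplus\xi_a]_a$. In both cases, $3D/4$ coordinates determine the rest.
\end{proof}

In particular, $\Enc$ corrects a $1/8$ fraction of erasures. By Claim~\ref{clm:gamma}, each application of (4) multiplies the density of missing symbols by at most $\beta$. When none are missing, (1) and (3) recover $x$.

We next define the record of progress. For a vector $\theta\in\R^m$ of credits, let $\theta(u)$ be its sum over the block $u$. For $0\le t\le h$, let $\theta^{[t]}\in\R^m$ have the entry $\theta(u')$ at the label $u'0^{h-t}$, for every $u'\in\bits^t$, and zeros elsewhere. Let $\theta z$ have the entries $\theta_iz_i$, where $z$ is the correct output of the instance.

\begin{definition}[Ledger]
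The \emph{ledger} of $\theta$ for a block $u\in\bits^d$ is the tuple of codewords
\[
\Lambda_u(\theta)=\bigl(\Enc_u(\theta z),\ \Enc_u(\theta^{[d]}),\ \dots,\ \Enc_u(\theta^{[h]})\bigr).
\]
Its symbol at $v$ is the tuple of their symbols at $v$. When $u$ is empty, we write $\Lambda(\theta)$.
\end{definition}

\begin{lemma}\label{lem:ledger}
The ledger is linear in $\theta$, and can be repaired as in Lemma~\ref{lem:code}(4). Moreover, each of the following is a linear map that depends only on the indices involved, and not on $\theta$ or $z$.
\begin{enumerate}
\item \emph{(Read.)} Computing $\theta(u)$ from any one symbol of $\Lambda_u(\theta)$.
\item \emph{(Split.)} Computing $\Lambda_{uc}(\theta)[v]$ from $\Lambda_u(\theta)[0v]$ and $\Lambda_u(\theta)[1v]$.
\item \emph{(Lift.)} Computing $\Lambda_u(\theta)[c'v]$ from $\Lambda_{uc}(\theta)[v]$, when $\theta$ vanishes outside the block $uc$.
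\end{enumerate}
\end{lemma}
\begin{proof}
Linearity and repair hold in each component. For (1), apply Lemma~\ref{lem:code}(3) to $\theta^{[d]}$ and divide by a nonzero coordinate of $g_{u0^{h-d}}$. For (2), drop the component of $\theta^{[d]}$ and split the others. For (3), the vectors $\theta z$ and $\theta^{[t]}$ with $t>d$ vanish outside $uc$, so their components can be lifted. The remaining component is $\theta(u)\,g_{u0^{h-d}}$, and $\theta(u)=\theta(uc)$ is available by (1).
\end{proof}

Fix a number $K\ge m\cdot\max_i\|g_i\|_\infty$ that also bounds the $\ell_\infty$ operator norm of every map in Lemmas~\ref{lem:code} and~\ref{lem:ledger}. By Cramer's rule we can take $\log K=O(h+D^2\log D)$, independently of $b$. If $\theta\in[0,1]^m$, all entries of $\Lambda_u(\theta)$ are at most $K$ in absolute value.

\section{Computing on Codewords with Crash-Prone Nodes}\label{sec:circuits}

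\subsection{Running a Circuit on Committees}

We describe our algorithm as a circuit with layers $0,\dots,\tau$ and at most $w$ gates per layer. A gate reads only gates of the preceding layer. The depth $\tau$, the ratio $w/n$, the fan-in and the fan-out will all be at most $\polylog n$, and the wiring will depend only on~$n$.

Take an explicit $\lambda$-expander on the nodes, with
\[
\lambda=(1-\alpha)\sqrt{\frac{\beta}{(\tau+1)\lceil w/n\rceil}}\ .
\]
The \emph{committee} $A_p$ is the set of neighbors of the node $p\bmod n$ in this expander. It runs the $p$-th gate of every layer, as follows.

A \emph{copy} of a gate $g$ in layer $t$ is a member of its committee that is up in rounds $2t-1$ and $2t$. At the end of round $2t$, each copy applies the rule of $g$ to what it has received, and either \emph{produces} a value or stays silent. In round $2t+1$, a copy that produced a value sends it to the committees of all gates that read $g$. If it has not crashed by the end of that round, it sends the same nodes a \emph{confirmation} in round $2t+2$.

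The copies of the gates that read $g$ are the \emph{readers} of $g$. Different copies of $g$ may produce different values, so a reader obtains a set of values from $g$. Unless we say otherwise, it uses the first of them. We say that $g$ \emph{confirms} to a reader if that reader receives a confirmation from some copy of $g$. The gate \emph{fails} if no member of its committee is up in all of the rounds $2t-1,\dots,2t+2$. It is \emph{healthy} if it does not fail and all of its copies produce a value.

\begin{lemma}\label{lem:host}
The following hold for every gate $g$.
\begin{enumerate}
\item If $g$ confirms to some reader, then there is a value that all readers of $g$ obtain from it.
\item If $g$ is healthy, then it has a copy, and it confirms to all of its readers.
\end{enumerate}
Against an $\alpha$-bounded adversary, at most $\beta m$ gates of the circuit fail. Every node serves $\polylog n$ gates, and communicates with a fixed set of $\polylog n$ nodes.
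\end{lemma}
\begin{proof}
A copy that sends a confirmation was up in round $2t+1$, so its value reached every reader. This proves (1). For (2), a member that is up in all four rounds is a copy, produces a value, and delivers both of its messages.

Fix a layer. The nodes that are not up in all four of its rounds form a set $S$ of density at most $\alpha$. Its $p$-th gate fails only if all neighbors of $p\bmod n$ are in $S$. By Claim~\ref{clm:mixing}, this holds for at most $(\lambda/(1-\alpha))^2n$ residues. Multiplying by $(\tau+1)\lceil w/n\rceil$ gives at most $\beta n\le\beta m$ failed gates. The last statement holds because the expander has degree $\lambda^{-O(1)}=\polylog n$.
\end{proof}

The input and output gates of the circuit have the numbers $0,\dots,m-1$, which we identify with the strings $v\in\bits^h$.

\begin{definition}[Stored data]\label{def:stored}
The records $x$ are \emph{stored} at the end of a round if, for every $v\in\bits^h$, each member of $A_v$ holds for $v$ either the symbol $\Enc(x)[v]$ or nothing, and the following holds for all but a $3\beta$ fraction of the $v$: some member of $A_v$ was up in the last two rounds, and all such members hold the symbol.
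\end{definition}

A copy of an input gate produces the symbol it holds, if any. Stored data is determined by the memories of the nodes that are up, since $3\beta<1/8$.

\subsection{Rows, Teams, and Repair}

A \emph{row} of dimension $j$ consists of $2^j$ gates of one layer, indexed by $\bits^j$. Its \emph{defect} is the fraction of its gates that are not healthy. We partition the rows of the circuit into \emph{teams}. All rows of a team have the same dimension $j$, and the team is \emph{good} if at most $\beta2^j$ of its gates fail, counted over all of its rows together.

When a team needs a row in a later layer, it \emph{carries} the row there through rows of its own, whose $v$-th gate repeats a value of the preceding $v$-th gate. Carrying does not change any value. In a good team it adds at most $\beta$ to the defect, however many layers it spans.

In a \emph{quorum row}, gate $v$ reads the gates $v\oplus\xi_a$ of the preceding row. A copy produces a value exactly when these gates confirm to it for at least $3D/4$ indices $a$.

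\begin{lemma}\label{lem:quorum}
In a good team, a quorum row that follows a row of defect at most $1/8$ has defect at most $2\beta$.
\end{lemma}
\begin{proof}
Let $S$ be the set of unhealthy positions in the preceding row. A gate $v$ that neither fails nor is healthy has $p_S(v)>1/4$, by Lemma~\ref{lem:host}(2). By Claim~\ref{clm:gamma}, such gates have density at most $\beta$. The failed gates add at most $\beta$.
\end{proof}

The procedure $\Repair$ consists of two quorum rows, which compute $y^*$ and then $y$ as in Lemma~\ref{lem:code}(4). Every symbol is accompanied by the name $u$ of its block, and possibly by a number. These are copied from any received value. In a good team, $\Repair$ reduces a defect of at most $1/8$ to at most $2\beta$.

\subsection{Fractional Acknowledgments}

The procedure $\Weigh$ (Algorithm~\ref{alg:weigh}) determines the extent to which a row $Y$ has arrived.

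\begin{algorithm}[ht]
\caption{$\Weigh(Y)$, for a row $Y$ of dimension $j$}\label{alg:weigh}
\begin{enumerate}
\item Two rows $Y'$ and $V$ read $Y$. Gate $Y'_v$ repeats a value obtained from $Y_v$, if there is one. Gate $V_v$ produces $1$ if $Y_v$ confirms to it, and $0$ otherwise.
\item In the next row $U$, gate $U_v$ produces $1$ if it obtains the value $1$ from $V_{v\oplus\xi_a}$ for at least $(1-2^{-6})D$ indices $a$, and $0$ otherwise.
\item There follow $h$ quorum rows. A gate takes one bit for each confirming index and produces their majority, breaking ties toward $0$.
\item There follow $P$ phases of $h$ quorum rows each. A gate forms the smallest interval that contains \emph{all} numbers and intervals it obtains. It produces this interval, except in the last row of a phase, where it produces the midpoint. The final row is called $\Omega$.
\end{enumerate}
\end{algorithm}

The precision $P$ is fixed in Section~\ref{sec:algorithm}. The \emph{weight} $\omega\in[0,1]$ of an invocation is the largest value produced by any copy in $\Omega$, or $0$ if there is none. It is a quantity of the analysis, which no node needs to know. Note that the first item below makes no assumption about failures.

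\begin{lemma}\label{lem:weigh}
\leavevmode
\begin{enumerate}
\item In every execution, all values produced in $\Omega$ are within $2^{-P}$ of $\omega$.
\item If the team is good, then $\Omega$ has defect at most $2\beta$.
\item If the team is good and $Y$ has defect at most $4\beta$, then $\omega=1$.
\item If the team is good and $\omega>0$, then $Y'$ has defect at most $2^{-5}+\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The values that enter step~4 lie in $[0,1]$, so it suffices to show that a phase halves the diameter of the set of values. Number the rows of the phase $1,\dots,h$, and let row $0$ be the one that precedes it. For every gate $v$ of row $0$ that confirms to some reader, fix a value $c_v$ that all its readers obtain, using Lemma~\ref{lem:host}(1).

Let $H$ be the interval formed by some copy in row $h$. Let $S_0$ be the set of $v$ for which $c_v$ is defined and lies in $H$. For $t\ge1$, let $S_t$ be the set of positions in row $t$ at which some copy with a quorum forms an interval contained in $H$. Every $v\in S_{t+1}$ has $p_{S_t}(v)\ge3/4$. If $S_0$ had density at most $1/2$, then by Claim~\ref{clm:gamma} and induction $S_t$ would have density at most $\beta^t/2$. Since $\beta^h/2<2^{-j}$, the set $S_h$ would be empty, which it is not. So $S_0$ has density greater than $1/2$.

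Consequently, any two intervals formed in row $h$ contain a common point $c_v$. Two intersecting subintervals of an interval of length $\Delta$ have midpoints at distance at most $\Delta/2$, as required.

(2) All copies in $U$ produce a value, so $U$ has defect at most $\beta$. Apply Lemma~\ref{lem:quorum} to each later row.

For the remaining items we need a property of step~3. Suppose that a bit $c$ is produced in $U$ only on a set of positions of density at most $\beta$. If $c$ is produced on the set $Q$ in one row, then it can be produced at $v$ in the next row only if $p_Q(v)\ge3/8$. By Claim~\ref{clm:gamma}, the density shrinks by a factor $\beta$ in each row, so $c$ is not produced at all in the last row of step~3. In that case all values in $\Omega$ equal $1-c$.

(3) Let $S$ be the set of $v$ such that $Y_v$ is unhealthy or $V_v$ fails. Its density is at most $5\beta<2^{-7}$. For $v\notin S$, all readers of $V_v$ obtain the value $1$. Hence $0$ is produced at $U_v$ only if $p_S(v)>2^{-6}$, and these positions have density at most $\beta$. So all values in $\Omega$ equal $1$, and by (2) there is at least one.

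(4) Let $S$ be the set of $v$ such that some copy of $V_v$ produces $1$. The value $1$ is produced at $U_v$ only if $p_S(v)\ge1-2^{-6}$. If $S$ had density at most $1-2^{-5}$, these positions would have density at most $\beta$, and we would get $\omega=0$. So $S$ has density greater than $1-2^{-5}$. For $v\in S$, the gate $Y_v$ confirmed to some reader. By Lemma~\ref{lem:host}(1), all copies of $Y'_v$ obtain a value, so $Y'_v$ is healthy unless it fails.
\end{proof}

The procedure $\Absorb(X,Y)$ adds a row $Y$ to a row $X$. It runs $\Weigh(Y)$ and carries $X$ and $Y'$ to the layer of $\Omega$. Next comes a \emph{sum row}. A copy of its gate $v$ takes a symbol $\tilde x$ from $X_v$ and a number $\tilde\omega$ from $\Omega_v$. If $\tilde\omega=0$, it produces $\tilde x$. Otherwise it also takes a symbol $\tilde y$ from $Y'_v$ and produces $\tilde x+\tilde\omega\tilde y$. It stays silent if a value that it needs is missing. Finally, $\Repair$ is applied to the sum row.

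\begin{lemma}\label{lem:absorb}
If the team is good and $X$ has defect at most $4\beta$, then the output of $\Absorb(X,Y)$ has defect at most $2\beta$, whatever the defect of $Y$.
\end{lemma}
\begin{proof}
After carrying, $X$ has defect at most $5\beta$, and $\Omega$ has defect at most $2\beta$. If $\omega=0$, no copy needs $Y'$. If $\omega>0$, then $Y'$ has defect at most $2^{-5}+2\beta$ after carrying. Including its own failures, the sum row has defect at most $2^{-5}+10\beta<1/8$. Now apply Lemma~\ref{lem:quorum} twice.
\end{proof}

\section{A Deterministic Algorithm for Task Completion with Data}\label{sec:algorithm}

We now prove our main technical theorem.

\begin{theorem}\label{thm:main}
Fix $\alpha<1$. For every $n$ there are an explicit graph of degree $\polylog n$ and a deterministic algorithm on it with the following guarantee, for every instance of task completion with $b$-bit records and every $\alpha$-bounded adversary. If $x$ is stored initially, then after a fixed number $\polylog n$ of rounds $z$ is stored, and for every $i$ some node has completed the call $f_i(x_i,x_{i\oplus e})$. No call is made on other arguments. Every node makes $\polylog n$ calls, and keeps, sends and receives $b\polylog n$ bits. The graph and the committees depend only on $n$ and $\alpha$.
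\end{theorem}

\subsection{Algorithm Description}

The parameters, all but $\eta$ of size $\polylog n$, are
\begin{gather*}
B=16h,\qquad N=\lceil\log(4K)\rceil,\qquad \eta=\frac{2^{-N}}{8B},\\
A=N(10h+3B+3),\qquad P=\bigl\lceil A\log(6K^2)+\log(1/\eta)\bigr\rceil .
\end{gather*}
A gate that computes on codewords does so in exact rational arithmetic, and then rounds its results to multiples of $2^{-P}$.

A \emph{main team} of dimension $h$ carries the input row $X$ throughout. It also maintains a row $Z$, which holds the ledger $\Lambda(\theta)$ of the current credits. The algorithm has iterations $k=0,\dots,N-1$. Iteration $k$ works with the bound $W_k=m2^{-k}$ on the total debt, and has its own teams. For each depth $d=0,\dots,h$ and each $0\le q<B2^d$, the team $(d,q)$ has dimension $h-d$ and the \emph{window}
\[
I_{d,q}=\Bigl[\frac{q\,W_k}{B2^d},\ \frac{(q+1)\,W_k}{B2^d}\Bigr].
\]
Its children are $(d+1,2q)$ and $(d+1,2q+1)$. The teams thus form $B$ binary trees with $Bm$ leaves in all, and the window of a leaf has length $\ell_k=2^{-k}/B$. Teams of equal depth run in the same layers.

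Given the credits $\theta\in[0,1]^m$ at the start of the iteration, place closed intervals of lengths $1-\theta_i$ next to each other, starting at $0$, in the lexicographic order of the labels. The block $u$ occupies the \emph{segment}
\[
J_u=\bigl[o_u,\ o_u+2^{h-|u|}-\theta(u)\bigr],
\]
where $o_u$ is the total debt of the labels that precede it. A team that works on the block $u$ holds an \emph{assignment row}, whose symbol at $v$ is
\begin{equation}\label{eq:assignment}
\bigl(u,\ o_u,\ \Enc_u(x)[v],\ \Enc_{u\oplus e}(x)[v],\ \Lambda_u(\theta)[v]\bigr).
\end{equation}
Here $u\oplus e$ is the sum of $u$ and the first $|u|$ bits of $e$. By Lemmas~\ref{lem:code} and~\ref{lem:ledger}, the symbols~\eqref{eq:assignment} at $0v$ and $1v$ determine the endpoints of $J_{u0}$ and $J_{u1}$. They also determine the symbol~\eqref{eq:assignment} at $v$ for each of the blocks $u0$ and $u1$. Algorithm~\ref{alg:main} gives the full procedure. A copy that lacks a value it needs stays silent.

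\begin{algorithm}[ht]
\caption{Fractional task completion}\label{alg:main}
The main team starts with a row $Z$ whose gates produce the zero symbol. For $k=0,\dots,N-1$:
\begin{enumerate}
\item \textbf{Start.} Each team of depth $0$ forms the symbols~\eqref{eq:assignment} for the empty block from $X$ and $Z$, with offset $0$. It applies $\Repair$ to obtain its assignment row.
\item \textbf{Descend.} For $d=1,\dots,h$, each team of depth $d$ forms a \emph{split row}. Its gate $v$ reads the gates $0v$ and $1v$ of the parent's assignment row, learns the parent's block $u$, and computes estimates $[\tilde l_c,\tilde r_c]$ of the segments $J_{uc}$, for $c\in\bits$. If the team's window is contained in $[\tilde l_c+\eta,\tilde r_c-\eta]$ for some $c$, the gate produces the symbol~\eqref{eq:assignment} for $uc$. Otherwise it stays silent. The team applies $\Repair$ to obtain its assignment row.
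\item \textbf{Execute.} Each leaf has a \emph{report row} of one gate. This gate learns a label $i$ from the assignment, reads $x_i$ and $x_{i\oplus e}$ by Lemma~\ref{lem:code}(3), and calls $f_i$. It produces the ledger symbol $(\ell_kz_ig_i,\ \ell_kg_i)$ for the block $i$.
\item \textbf{Ascend.} For $d=h-1,\dots,0$, each team of depth $d$ forms a row of zero ledger symbols, taking the name of the block from its assignment row. It lifts the report rows of both children by Lemma~\ref{lem:ledger}(3), and adds the two \emph{lift rows} to the zero row by two calls of $\Absorb$. The result is its report row.
\item \textbf{Record.} For the report row $Y$ of each team of depth $0$ in turn, the main team sets $Z\gets\Absorb(Z,Y)$.
\end{enumerate}
Finally, output gate $v$ rounds the first component of a symbol of $Z_v$ to the nearest integers.
\end{algorithm}

\subsection{Analysis}

Fix an execution. We first define the exact quantities that its values approximate, by induction on the iteration, starting from $\theta^0=0$.

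Consider iteration $k$, with segments defined by $\theta^k$. The teams of depth $0$ are \emph{aimed} at the empty block. A child of a team aimed at $u$ is aimed at $uc$ if its window is contained in $J_{uc}$. There is at most one such $c$, because windows have positive length. Every team $\sigma$ has a \emph{contribution} $\varphi_\sigma\in\R^m$:
\begin{itemize}
\item If $\sigma$ is not aimed, then $\varphi_\sigma=0$.
\item If $\sigma$ is a leaf aimed at $i$, then $\varphi_\sigma$ is $\ell_k$ times the $i$-th unit vector if some copy of its report gate produces a value, and $0$ otherwise.
\item Otherwise $\varphi_\sigma=\omega_{\sigma'}\varphi_{\sigma'}+\omega_{\sigma''}\varphi_{\sigma''}$, where $\sigma',\sigma''$ are its children.
\end{itemize}
Here $\omega_\sigma$ denotes the weight with which the report of $\sigma$ is absorbed. The contribution of a team aimed at $u$ vanishes outside $u$. We set
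\[
\theta^{k+1}=\theta^k+\sum_{\sigma\text{ of depth }0}\omega_\sigma\varphi_\sigma
=\theta^k+\sum_{\sigma\text{ a leaf}}\pi_\sigma\varphi_\sigma ,
\]
where $\pi_\sigma\in[0,1]$ is the product of the weights of $\sigma$ and its ancestors. The next lemma shows that the segments of the following iteration are again well defined.

\begin{lemma}\label{lem:credits}
For every $k$ and $i$ we have $\theta^k_i\le\theta^{k+1}_i\le1$, and every contribution lies in $[0,1]^m$.
\end{lemma}
\begin{proof}
The windows of the leaves aimed at $i$ have length $\ell_k$ and disjoint interiors, and they lie in $J_i$. Hence the contributions of these leaves sum to at most $1-\theta^k_i$ in coordinate $i$. No other leaf contributes to this coordinate, and all weights lie in $[0,1]$.
\end{proof}

We now show that crashes can silence gates, but cannot make them wrong.

\begin{lemma}\label{lem:accuracy}
In iteration $k$, the following hold no matter which gates fail.
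\begin{enumerate}
\item A team that is not aimed produces nothing in its assignment and report rows.
\item If $\sigma$ is aimed at $u$, every value in its assignment row agrees with~\eqref{eq:assignment} for $\theta=\theta^k$. The block and the two encodings of $x$ are exact, and all other entries have error at most $\eta$.
\item If $\sigma$ is aimed at $u$, every value in its report row names $u$, and is within $\eta$ of the corresponding symbol of $\Lambda_u(\varphi_\sigma)$.
\item At the end of the iteration, every value in $Z$ is within $\eta$ of the corresponding symbol of $\Lambda(\theta^{k+1})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Define the \emph{ideal} value of each gate that carries codewords, in the main team or an aimed team, by running the algorithm without silence or rounding, with the blocks at which the teams are aimed, the exact weights $\omega_\sigma$, and the leaf contributions $\varphi_\sigma$. A child that is not aimed is represented by the zero lift row. By Lemmas~\ref{lem:code} and~\ref{lem:ledger}, the ideal values are those in the statement, and every ideal row entering $\Repair$ consists of codewords. By Lemma~\ref{lem:credits}, all ideal ledger entries are at most $K$ in absolute value.

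Codeword entries and offsets are changed only in split rows, lift rows, sum rows, rows of $\Repair$, and the report gates of leaves. In one iteration these occupy $3h+2$ layers in steps 1 and~2, one layer in step~3, $7h$ layers in step~4, and $3B$ layers in step~5. So the whole circuit has $A$ such layers. This number does not depend on $P$, because codewords are merely carried while $\Weigh$ runs.

We prove by induction over the layers that all block names are correct, that the encodings of $x$ are exact, that teams that are not aimed produce no codeword symbols, and that after $t$ of these $A$ layers every error is at most
\[
\epsilon_t=(6K^2)^t\,2^{-P}\le\eta .
\]
The input and the initial row $Z$ have no error. Suppose that the values entering a gate have error at most $\epsilon_t$.

A split, lift or repair has error at most $K\epsilon_t$. An endpoint of a segment is computed from the offset and at most two block sums, each obtained by a split and a read, so its error is at most $3K^2\epsilon_t$. In a sum row, $\tilde\omega\le1$ and $|\tilde\omega-\omega|\le2^{-P}$ by Lemma~\ref{lem:weigh}(1), so the error is at most $2\epsilon_t+K2^{-P}$. This includes the case $\tilde\omega=0$. Rounding adds at most $2^{-P}$. In all cases the error is at most $3K^2(\epsilon_t+2^{-P})\le\epsilon_{t+1}$.

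The encodings of $x$ are computed exactly from exact values. Their ideal entries are integers, so rounding does not affect them. Hence a leaf calls $f_i$ on the right arguments and obtains $z_i$, and its report has only a rounding error.

Finally, suppose that a copy in a split row passes its test for $c$. It has received symbols, so its parent is aimed at the block $u$ that they name. Its estimates have error at most $\eta$, so the window is contained in $J_{uc}$, and the team is aimed at $uc$. Thus a team that is not aimed has a silent split row. Its assignment row, its zero row and its sum rows are then silent as well, and so are those of its descendants.
\end{proof}

It remains to show that enough gates do speak. By Lemma~\ref{lem:host}, at most $\beta m$ gates fail, so the main team is good. Therefore $X$ has defect at most $4\beta$ in every layer. By Lemma~\ref{lem:absorb} and induction, $Z$ has defect at most $2\beta$ after every call of $\Absorb$, and at most $3\beta$ while it is carried.

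\begin{lemma}\label{lem:progress}
For $0\le k\le N$ we have $\sum_i(1-\theta^k_i)\le W_k$.
\end{lemma}
\begin{proof}
For $k=0$ both sides equal $m$. Consider iteration $k$, and let $W\le W_k$ be the total debt at its start. Call a team of depth $d\ge1$ \emph{blocked} if its window is within distance $2\eta$ of an endpoint of a segment $J_u$ with $|u|=d$. Call a leaf \emph{lost} if it, or one of its ancestors, is blocked or is not good.

We first count the lost leaves. At depth $d$ there are at most $2^d+1$ endpoints. Each blocks at most two teams, since $4\eta<\ell_k$. A team of depth $d$ has $2^{h-d}$ leaves, so blocking at one depth loses at most $4m$ leaves, and blocking at all depths loses at most $4hm=Bm/4$. A team of dimension $j$ that is not good has $2^j$ leaves and more than $\beta2^j$ failed gates. Teams share no gates, so such teams lose at most $m\le Bm/4$ leaves together. Altogether, at most $Bm/2$ leaves are lost.

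Call a leaf \emph{useful} if it is not lost and its window meets $[0,W]$. We claim that a useful leaf $\sigma$ is aimed, produces a report, and has $\pi_\sigma=1$.

Consider the path of teams from depth $0$ to $\sigma$. At each depth $d\ge1$, the window on this path meets $[0,W]$ and is not blocked. It therefore lies in one segment $J_u$ with $|u|=d$, at distance more than $2\eta$ from both ends. The windows are nested and have positive length, so these blocks are nested too. Hence every team on the path is aimed. By the error bound in the proof of Lemma~\ref{lem:accuracy}, every copy in a split row on the path passes its test whenever it obtains both of its inputs.

All teams on the path are good. At depth $0$, the row formed from $X$ and $Z$ has defect at most $8\beta$, so the assignment row has defect at most $2\beta$. If an assignment row on the path has defect at most $2\beta$, the next split row has defect at most $2\cdot2\beta+\beta$, and the next assignment row again has defect at most $2\beta$. The leaf has dimension $0$, so its assignment gate is healthy and none of its gates fail. Hence its report gate is healthy.

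Now go back up. In each inner team on the path, the zero row has defect at most $3\beta$. By Lemma~\ref{lem:absorb}, the report row has defect at most $2\beta$, regardless of what happens to the child off the path. Lifting and carrying a report on the path raises its defect to at most $3\beta$. By Lemma~\ref{lem:weigh}(3), it is absorbed with weight $1$, and the same holds for the last report in the main team. This proves the claim.

Let $U$ be the number of useful leaves. The windows of the useful and the lost leaves cover $[0,W]$, so $W\le(U+Bm/2)\,\ell_k$. Each useful leaf reduces the debt by $\ell_k$, and no leaf increases it. The new debt is therefore at most $W-U\ell_k\le Bm\ell_k/2=W_{k+1}$.
\end{proof}

\subsection{Completing the Proofs of Theorems~\ref{thm:main} and~\ref{thm:tasks}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:progress}, the final debt is at most $m/(4K)\le1/4$. So every $\theta^N_i$ is positive, which means that some copy of a report gate completed the call to $f_i$. By Lemma~\ref{lem:accuracy}, all calls have the right arguments.

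Every entry of $\Enc(\theta^Nz)$ differs from the corresponding entry of $\Enc(z)$ by at most
\[
\sum_i(1-\theta^N_i)\,\|g_i\|_\infty\le\frac{m}{4K}\max_i\|g_i\|_\infty\le\frac14 .
\]
The values in $Z$ have a further error of at most $\eta<1/4$, and $\Enc(z)$ is integral. Hence every value produced by output gate $v$ is exactly $\Enc(z)[v]$. The output row belongs to the main team and has defect at most $3\beta$. So $z$ is stored.

A call of $\Absorb$ takes $O(hP)$ layers, so the circuit has depth $O(N(h+B)hP)$. A team has $O(1)$ rows in a layer, and the rows of the teams of one depth have $O(Bm)$ gates per layer. The width is thus $O(hBm)$. The fan-in and fan-out are $O(D+B)$, and a value has $O((b+h)D(P+\log K))$ bits. The wiring does not depend on $b$, $e$ or the $f_i$. The resource bounds now follow from Lemma~\ref{lem:host}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tasks}]
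Divide the tasks into $m$ bundles of at most $\lceil M/n\rceil$ tasks. Take $b=1$ and $x=0$, and let $f_i$ perform bundle $i$ and return $0$. Since $\Enc(0)=0$, the input is stored without any preparation.

Run the algorithm of Theorem~\ref{thm:main}, stretching each of its rounds to $R\lceil M/n\rceil\polylog n$ rounds. In this time a node first exchanges its messages, one bit per edge and round, and then performs its $\polylog n$ bundles, one task at a time. Messages that arrive incomplete are discarded. A crash during a stretched round is a crash in the corresponding original round, and any tasks that the node performed before it are harmless by idempotence. There are at most $\alpha n$ crashes in all, so the adversary is $\alpha$-bounded with respect to stretched rounds. By Theorem~\ref{thm:main}, every bundle is completed, and every node communicates $\polylog n$ bits.
\end{proof}

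\section{Robust Simulation of Parallel Algorithms}\label{sec:simulation}

Let $\mathcal A$ be as in Theorem~\ref{thm:simulation}. In each round, a machine applies a function to its state and to the messages it has just received. The function may depend on the machine and the round. It returns a new state and at most $s$ one-word messages with their destinations, and no machine is the destination of more than $s$ messages. We add idle machines to bring their number to $m$. As usual in this model, the time and workspace used inside the function are not counted.

\subsection{Simulation Algorithm}

The record $x_i$ holds the state of machine $i$, its inbox, and a buffer of $O(s)$ words. Thus $b=O(s\log n)$. Initially the records contain the inputs, and they are stored as in Definition~\ref{def:stored}.

We use the following form of Batcher's bitonic sort~\cite{Bat68}. It sorts $m$ items in $O(h^2)$ stages, and each stage compares $i$ with $i\oplus e$, for all $i$ and one shift $e$. If every machine holds the same number of items, the same network sorts all of them when each comparison is replaced by merging the two lists and dividing the result in half~\cite[Section~5.3.4]{Knu98}. In a stage, the new record of $i$ is a function of $x_i$ and $x_{i\oplus e}$. So a stage is one instance of task completion with data, and so is any local operation on the records.

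One round of $\mathcal A$ is simulated as follows.
\begin{enumerate}
\item Machine $i$ applies its function and creates $2s$ packets, each marked with its origin and a serial number. Of these, $s$ hold its messages, padded by dummies with destination $\infty$. The other $s$ are requests $(i,1),\dots,(i,s)$ with destination $i$.
\item All packets are sorted by destination. Among packets with the same destination, messages precede requests.
\item Each machine passes a copy of its packets to the next machine. This is one more sort, in which the copy made by machine $i$ is a single item with key $(i+1)\bmod m$.
\item The machine that holds the request $(i,k)$ writes into it the $k$-th message with destination $i$, if there is one. The copies from step~3 are discarded.
\item All packets are sorted by origin. Each machine fills its inbox from its requests and clears its buffer.
\end{enumerate}

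\subsection{Analysis}

\begin{lemma}\label{lem:route}
These five steps simulate one round of $\mathcal A$ by $O(\log^2 n)$ instances of task completion with data.
\end{lemma}
\begin{proof}
At most $2s$ packets have destination $i$, and after step~2 they are consecutive. Every machine holds $2s$ packets, so a message for $i$ is held either by the machine that holds the request $(i,k)$ or by the preceding machine. Hence step~4 can be carried out, and it places every message for $i$ in a request of $i$. Exactly $2s$ packets have each origin, so step~5 returns every packet to the machine that created it. The steps consist of three sorts and $O(1)$ local operations.
\end{proof}

\paragraph{Completing the Proof of Theorem~\ref{thm:simulation}.}
By Lemma~\ref{lem:route}, the execution of $\mathcal A$ is a fixed sequence of $O(T\log^2n)$ instances with $b=O(s\log n)$. We run the algorithm of Theorem~\ref{thm:main} on them one after another. All of them use the same graph and committees, and the round number tells a restarted node which instance and layer are in progress. Each instance leaves its output stored, which is exactly what the next one requires. The adversary is $\alpha$-bounded during each instance, whatever it did before. By induction, after $T\polylog n$ rounds the final states of all machines are stored. In every round, a node keeps and communicates $b\polylog n=s\polylog n$ bits. \qed

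\medskip
If the answer of $\mathcal A$ is held by machine $0$, it can be read without any global decoding. One more instance sets all other records to zero. By Lemma~\ref{lem:code}(3), every node that holds a symbol of the resulting codeword then knows the answer.

\end{document}
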